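# Distributed Online Exact Linear Regression with One-Point Bandit Feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** The nodes of a network receive linear equations in $\mathbb R^m$ that have a common solution. No node ever sees an equation: each observes only the square error of its own predictor. We determine the cost of this feedback on a bounded decision set. On an undirected network with $n$ nodes and diameter $D$, the minimax $\ell_2$-regret over $T$ rounds is $\Theta(\min\{nT,\,m^2+nD\})$, with no logarithmic factor. The $\ell_1$-regret is polylogarithmic in $T$ and has a different dimension dependence. When $nD\le m$ and $nT\ge m^3$, its minimax value is $m^{9/4}$ up to logarithmic factors.

## 1 Introduction

We use the distributed regression model of Yuan, Proutiere and Shi [17]. The network is a strongly connected directed graph $\mathrm G$ on $\mathrm V=\{1,\dots,n\}$. In round $t$, node $i$ chooses a predictor $x_i(t)$ in a decision set $\mathcal K\subseteq\mathbb R^m$. Its local loss is
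$$\theta_{i,t}(x)=\tfrac12\big(h_i(t)^{\mathsf T}x-z_i(t)\big)^2,$$
where the covariates $h_i(t)$ and outcomes $z_i(t)$ are fixed in advance by an adversary. The node then receives feedback and sends a message to its out-neighbors.

The regression is *exact* if one vector $y^\star$ has zero loss at all nodes in all rounds. Every node is judged on the data of the whole network:
$$\mathrm{Regret}_{\rm LS}(i,T)=\mathbb E\sum_{t=1}^T\sum_{j=1}^n\theta_{j,t}(x_i(t)),\qquad 
\mathrm{Regret}_{\ell_1}(i,T)=\mathbb E\sum_{t=1}^T\sum_{j=1}^n\big|h_j(t)^{\mathsf T}x_i(t)-z_j(t)\big|.$$
The first quantity is the $\ell_2$-regret. In [17] each term of the second is divided by $\|h_j(t)\|$, so the two definitions agree for unit covariates.

Bandit feedback and exact regression are both studied in [17], but separately. We ask what happens when they are combined: *what is the regret of exact regression if node $i$ observes only the number $\theta_{i,t}(x_i(t))$?*

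The difficulty is that nodes must perturb their predictors in order to learn. Perturbations of a fixed size cause linear regret. They cannot simply decay with time, because the adversary may introduce a new direction at any moment. They must therefore shrink along the directions spanned by past covariates, which are never observed.

### 1.1 Contributions

- We give an algorithm with $\ell_2$-regret $\mathcal O(m^2+nD)$ at every node, for every horizon. On bounded decision sets and undirected graphs we prove a matching lower bound. The costs of bandit feedback and of the network thus add.
- With other parameters, the algorithm has $\ell_1$-regret $\mathcal O\big(m^{5/4}(m+nD)\log^4(2mnT)\big)$.
- On bounded decision sets, every algorithm has $\ell_1$-regret $\Omega(m^{9/4}/\log^2m)$ once $nT\ge m^3$.

For comparison, a single node with full information can play the minimum-norm solution of the past equations. This predictor moves by at most $m$ orthogonal increments, so its two regrets are $\mathcal O(1)$ and $\mathcal O(\sqrt m)$.

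### 1.2 Related Work

Centralized exact regression with full information goes back to [5, 3]. For networks, [17] proves $\mathcal O(\sqrt T)$ bounds on both regrets, also with full information. A recent full-information treatment based on ridge regression is [11].

With one-point feedback, Suggala et al. [14] obtain $\tilde{\mathcal O}(\mathrm{poly}(m)\sqrt T)$ regret for centralized linear regression. Bakhtiari et al. [2] obtain $\tilde{\mathcal O}(m^{3/2}\sqrt T)$ for all bounded convex losses. These bounds do not improve on exact data, and we know of no earlier minimax analysis of the exact case.

Our algorithm builds on one-point gradient estimates [6] and shrinking exploration [9]. It is closest to the bandit Newton methods of [10, 7, 14], which estimate a gradient and a Hessian from one value. The difference is that we apply the two estimators to *different functions of the observed residual*, and analyze them with a fractional power of the exploration matrix. Batching and interleaving are standard [4, 16].

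Our $\ell_2$ lower bound is a variant of known arguments for noisy bandit problems [13]. The $\ell_1$ lower bound uses an idea of Rajaraman and Han [12], who penalize exploration through a hidden random matrix to prove an $m^{4/3}\sqrt T$ lower bound for bandit convex optimization. In our setting all noise must come from the covariates of exact equations, so it shrinks with the residual. We handle this with the integration by parts behind the van Trees inequality [8] and a self-normalized potential as in [1].

### 1.3 Notation and Terminology

We write $\|\cdot\|$ for the Euclidean and operator norms, and $\mathbb B_R$ for the centered ball of radius $R$. The diameter of $\mathrm G$ is $D$, with $D=1$ if $n=1$. Also $x_\pm=\max\{\pm x,0\}$ and $\|Y\|_4=(\mathbb EY^4)^{1/4}$. The letter $C$ denotes constants that may change between occurrences. Constants are absolute in upper bounds and may depend on $R$ in lower bounds.

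The vector $(\xi,\zeta)\in\mathbb R^m\times\mathbb R$ is uniform on the sphere of radius $\sqrt{m+1}$, and $Z,Z'$ are two of its coordinates. We set $a=(2m+2)^{-1/2}$. Message sizes are unrestricted except in Section 2.2.

## 2 $\ell_2$-Regret

**Assumption 1.** (i) $\|h_i(t)\|\le1$ for all $i,t$. (ii) Some $y^\star\in\mathbb B_1$ satisfies $z_i(t)=h_i(t)^{\mathsf T}y^\star$ for all $i,t$. (iii) $\mathbb B_2\subseteq\mathcal K$.

### 2.1 Algorithm and Regret Guarantees

Time is divided into batches of $\Delta=2D$ rounds, so a batch has at most $N=n\Delta$ samples. Two independent copies of Algorithm 1 handle the odd and the even batches. While one copy plays, the sums of the other are collected along a shortest-path tree and broadcast back. All nodes therefore hold the same state.

The parameters are an exponent $p\in\{1,2\}$, a budget $H$, a distribution of amplitudes $\epsilon\in(0,a]$, and even functions $\varphi_\epsilon,\psi_\epsilon$ that vanish at $0$.

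> **Algorithm 1: Distributed Online Exact Linear Regression with Bandit Feedback (DOELR-BF)**
>
> Initialize $\mu=0$ and $P=I$. In each batch:
>
> 1. In every round, each node $i$ draws fresh independent $\epsilon$ and $(\xi,\zeta)$. It plays $x_i(t)=\mu+\epsilon P^{1/2}\xi$ and computes $|u|=\sqrt{2\theta_{i,t}(x_i(t))}/\epsilon$.
> 2. The network sums over all samples of the batch:
> $$g=\sum\varphi_\epsilon(u)\,\xi,\qquad X=\sum\psi_\epsilon(u)\,(\xi\xi^{\mathsf T}-\zeta^2I),\qquad \text{loss}=\sum|\epsilon u|^p .$$
> 3. Let $P'=P^{1/2}(I-X)P^{1/2}$. Reinitialize if $\|X\|>1/2$, if $\|P'\|>2$, or if the loss since the last initialization has reached $H$.
> 4. Otherwise replace $\mu$ by the projection of $\mu-P^{1/2}g$ onto $\mathbb B_1$ in the norm defined by $(P')^{-1}$, and replace $P$ by $P'$.

We always have $0\prec P\preceq 2I$, so every predictor lies in $\mathbb B_2$. For the $\ell_2$-regret we take
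$$p=2,\quad \epsilon=a,\quad \gamma=\frac{c}{m^2+N},\quad \psi_a(u)=\gamma|u|,\quad \varphi_a(u)=\gamma a\,(K|u|+u^2).\tag{1}$$
Curvature is estimated from $|u|$ rather than $u^2$. This makes exploration shrink fast enough for its total cost to be bounded.

**Theorem 1.** *Let Assumption 1 hold. For suitable absolute constants $c,K$ and a suitable $H=\Theta(m^2+N)$, DOELR-BF with parameters (1) satisfies, for all $i\in\mathrm V$ and $T\ge1$,*
$$\mathrm{Regret}_{\rm LS}(i,T)\le C\,(m^2+nD).$$

**Theorem 2.** *Let $\mathbb B_2\subseteq\mathcal K\subseteq\mathbb B_R$. For every randomized algorithm there are data satisfying Assumption 1 and a node $i$ with*
$$\mathrm{Regret}_{\rm LS}(i,T)=\Omega(\min\{nT,m^2\}).$$
*If $\mathrm G$ is undirected, the bound improves to $\Omega(\min\{nT,m^2+nD\})$.*

Playing $0$ has regret at most $nT/2$. The two theorems therefore determine the minimax regret on undirected graphs for all $m,n,T$.

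### 2.2 Communication Complexity vs. Regret Trade-off

For large $T$, the minimax regret is of order $m^2+n$ on complete graphs, $m^2+n\log n$ on bounded-degree expanders, and $m^2+n^2$ on paths.

In [17], a node may send only one vector of $\mathbb R^m$ per round. The sums in Step 2 fit in $m+2$ vectors, so pipelining respects this rule with $\Delta=2(D+m+1)$. Our proofs hold for any batch length, and give regret $\mathcal O(m^2+nD+nm)$. The restriction thus costs only a constant factor when $n\le m$ or $D\ge m$.

## 3 $\ell_1$-Regret

A heuristic explains the exponent $9/4$. Correcting a residual of constant size takes about $m^2$ observations of it at the full amplitude $a$. Learning where exploration is harmless takes about $m^3$ samples. Until then, each full perturbation has absolute error about $m^{-1/2}$. Using full perturbations with probability $q$ therefore costs $m^2/q+qm^{5/2}$, which is smallest for $q\approx m^{-1/4}$.

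Accordingly, set
$$q=\tfrac12m^{-1/4},\quad b=qa,\quad M=m+N,\quad L=C_0+\log(mnT),\quad \tau=6L/q .$$
Let $\epsilon=a$ with probability $q$, and $\epsilon=b$ otherwise. Let $\Lambda(u)=(\log(|u|/L))_+$. Let $\chi$ be the even function that equals $|u|$ on $[-\tau,\tau]$, whose slope decreases linearly from $1$ to $0$ on $[\tau,2\tau]$, and which is constant beyond $2\tau$. With $\gamma=c/(mML^3)$ and $\eta=1/(16ML^2)$, take
$$p=1,\quad \psi_a=0,\quad \psi_b=\gamma\chi,\quad \varphi_a=\eta a\Lambda,\quad \varphi_b=\eta b\Lambda+\frac{K\gamma}{mb}\chi.\tag{2}$$

**Theorem 3.** *Let Assumption 1 hold. For suitable absolute constants $c,K,C_0$ and a suitable $H=\Theta(m^{5/4}ML^4)$, DOELR-BF with parameters (2) satisfies, for all $i\in\mathrm V$,*
$$\mathrm{Regret}_{\ell_1}(i,T)\le C\,m^{5/4}(m+nD)\log^4(2mnT).$$

**Theorem 4.** *Let $\mathbb B_2\subseteq\mathcal K\subseteq\mathbb B_R$, $m\ge2$ and $nT\ge m^3$. For every randomized algorithm there are data satisfying Assumption 1 and a node $i$ with*
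$$\mathrm{Regret}_{\ell_1}(i,T)=\Omega\big(m^{9/4}/\log^2m\big).$$

## 4 Conclusions

On exact data, one number per node and round suffices for bounded $\ell_2$-regret and polylogarithmic $\ell_1$-regret. On bounded decision sets the optimal dimension exponents are $2$ and $9/4$. Our upper bounds also hold for $\mathcal K=\mathbb R^m$, but our lower bounds do not, and the exponents there remain open. So do the optimal $\ell_1$-regret when $nD\gg m$ and the need for its logarithmic factors.

## Appendix A. Proof of Theorem 1

### A.1 Key Lemmas

For a sample with covariate $h\neq0$, put $r=h^{\mathsf T}(\mu-y^\star)\in[-2,2]$ and $s=h^{\mathsf T}Ph\in(0,2]$. Samples with $h=0$ have no effect. The signed residual divided by $\epsilon$ is distributed as $u=r/\epsilon+\sqrt sZ$, and $|\epsilon u|\le3$. Write $\varphi=\varphi_\epsilon(u)$, $\psi=\psi_\epsilon(u)$ and
$$\beta=\mathbb E[\varphi Z],\qquad \kappa=\mathbb E[\psi\,(Z^2-Z'^2)].$$
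The first lemma reduces the regret analysis to inequalities in $r$ and $s$.

**Lemma 1.** *There is an absolute $\delta_0>0$ with the following property. Suppose that $\alpha\in(0,1/2]$, $\Gamma>0$ and a function $\nu=\nu(r,s)\ge0$ satisfy, for all $r,s$,*

- **(C1)** $|\psi|\le\delta_0/m$ *and* $N|\kappa|\le1/4$;
- **(C2)** $m\|\psi\|_4^2+\kappa_-\le\delta_0\nu$;
- **(C3)** $\dfrac{2\beta r}{\sqrt s}+\dfrac{\alpha}{2m}\kappa_+s^\alpha\ \ge\ \nu+\dfrac{2\kappa_+r^2}{s}+4N\beta^2+4(m+1)\mathbb E\varphi^2$;
- **(C4)** $\mathbb E|\epsilon u|^p\le\Gamma\nu+1/(nT)$.

*Then, with $H=16(64\Gamma+1)$, every node $i$ satisfies*
$$\mathbb E\sum_{t,j}|h_j(t)^{\mathsf T}x_i(t)-z_j(t)|^p\le4(H+9N).$$

*Proof.* An *epoch* is the run of one copy from an initialization until the next one, or until the horizon. We show that an epoch ends in a reinitialization with conditional probability at most $3/16$.

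*Step 1: one batch.* Expectations in this step are conditional on the past, and sums run over the independent samples of the batch. Define
$$\omega=P^{-1/2}(\mu-y^\star),\qquad V=\|\omega\|^2,\qquad U=\operatorname{tr}(P^\alpha)/m .$$
For each sample let $e=P^{1/2}h/\sqrt s$, a unit vector. Then $e^{\mathsf T}\omega=r/\sqrt s$. Jensen's inequality and $\|h\|\le1$ give $s^\alpha\le e^{\mathsf T}P^\alpha e\le2$.

By rotational symmetry, $\mathbb Eg=\sum\beta e$ and $\mathbb EX=\sum\kappa ee^{\mathsf T}$. Independence and Cauchy–Schwarz give, for any fixed $v$,
$$\mathbb E\|g\|^2\le\sum\big(N\beta^2+(m+1)\mathbb E\varphi^2\big),\qquad 
\mathbb E\|Xv\|^2\le\sum\big(N\kappa^2(e^{\mathsf T}v)^2+Cm\|\psi\|_4^2\|v\|^2\big).\tag{3}$$

Suppose the update is carried out, so that $\|X\|\le1/2$. Since $y^\star\in\mathbb B_1$, the new $V$ is at most $(\omega-g)^{\mathsf T}(I-X)^{-1}(\omega-g)$. Use $(I-X)^{-1}=I+(I-X)^{-1}X=I+X+X(I-X)^{-1}X$ and $\|(I-X)^{-1}\|\le2$ to bound this by
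$$\tilde V=V+\omega^{\mathsf T}X\omega-2g^{\mathsf T}\omega+4\|X\omega\|^2+4\|g\|^2 .$$
By concavity of $P\mapsto\operatorname{tr}P^\alpha$, the new $U$ is at most $\operatorname{tr}(P^\alpha(I-\alpha X))/m$, and hence at most
$$\tilde U=\operatorname{tr}\big(P^\alpha(I-\alpha X/2)^2\big)/m .$$
Both $\tilde V$ and $\tilde U$ are nonnegative whether or not the update is carried out. By (3) and $N|\kappa|\le1/4$,
$$\mathbb E\tilde V\le V+\sum\Big(\frac{2\kappa_+r^2}{s}-\frac{2\beta r}{\sqrt s}+4N\beta^2+4(m+1)\mathbb E\varphi^2+CVm\|\psi\|_4^2\Big),$$
$$\mathbb E\tilde U\le U+\sum\Big(-\frac{\alpha}{2m}\kappa_+s^\alpha+3\kappa_-+CUm\|\psi\|_4^2\Big).$$
If $V+U\le32$ and $\delta_0$ is small, (C2) and (C3) yield
$$\mathbb E(\tilde V+\tilde U)\le V+U-\tfrac12\sum\nu.\tag{4}$$

*Step 2: the total of $\nu$.* Let $\Xi_k$ be $\tilde V+\tilde U$ in batch $k$ of the epoch, plus half the sum of $\nu$ over batches $1,\dots,k$. Let $\Xi_0\le2$ be the initial value of $V+U$. Stop this process when the epoch ends or $\Xi_k>32$. By (4) it is a nonnegative supermartingale. By Ville's inequality, with probability at least $15/16$, the sum of $\nu$ over the whole epoch is at most $64$.

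*Step 3: the matrix tests.* Consider the two martingales $\sum_{l\le k}B_l(X_l-\mathbb E_lX_l)B_l$, with $B_l=I$ and with $B_l=P_l^{1/2}$. Here $\mathbb E_l$ conditions on the past of batch $l$.

Fix a unit vector $v$. A sample contributes $Y-\mathbb E_lY$ to the quadratic form at $v$, where $|Y|\le2|\psi|(Z_v^2+\zeta^2)$ and $Z_v$ is distributed as $Z$. Let $\lambda=\pm512m$. Use $e^x\le1+x+x^2e^{|x|}$, (C1), Cauchy–Schwarz and $\mathbb Ee^{Z^2/4}\le\sqrt2$. For small $\delta_0$ these give
$$\mathbb E_le^{\lambda(Y-\mathbb E_lY)}\le\exp(C\lambda^2\|\psi\|_4^2).$$
Apply Ville's inequality at level $e^{8m}$ to both martingales, both signs, and all $v$ in a $1/4$-net of size at most $9^m$ [15]. The total failure probability is at most $4\cdot9^me^{-8m}<1/16$.

Otherwise, on the event of Step 2, (C2) bounds both operator norms at all times by $2(8/512+C\delta_0)\le1/16$. Then
$$\|X_k\|\le\tfrac18+\tfrac14<\tfrac12,\qquad 0\prec P_k'\preceq\Big(1+\tfrac1{16}+2\sum_{\text{epoch}}\kappa_-\Big)I\preceq2I .$$
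So neither matrix test ends the epoch.

*Step 4: the budget.* Sum the observed loss over the batches through which the cumulative $\nu$ is at most $64$. This condition is predictable, so by (C4) the sum has mean at most $64\Gamma+1$. It reaches $H$ with probability at most $1/16$. This proves the bound $3/16$.

Each copy therefore has at most two epochs in expectation, and each epoch has observed loss at most $H+9N$. Finally, $x_i(t)$ and $x_j(t)$ have the same law and the data are fixed. So the expectation in the lemma equals the expected total observed loss. $\square$

For $\rho\in\mathbb R$ and $s\in(0,2]$, put $w=\rho/\sqrt s$ and $\bar\rho=|\rho|\min\{|w|,1\}$. Define
$$A(w)=\mathbb E\big[|w+Z|(Z^2-Z'^2)\big],\qquad \mathcal D[F]=w\,\mathbb E[F(\rho+\sqrt sZ)Z].$$

**Lemma 2.**

1. *For Lipschitz $F$, $\mathbb E[F(Z)(Z^2-Z'^2)]=\mathbb E[F'(Z)ZZ'^2]$. If $F'$ is also Lipschitz, this equals $\frac13\mathbb E[F''(Z)Z'^4]$.*
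2. *$(\frac12-|w|)_+\le A(w)\le C/(1+w^2)$. In particular, $\rho^2A(w)/\sqrt s\le C\min\{\bar\rho,\sqrt s\}$.*
3. *If $F$ is even and nondecreasing on $[0,\infty)$, then $\mathcal D[F]\ge0$. If also $F(u)=|u|$ for $|u|\le|\rho|+6$, then $\mathcal D[F]\ge\bar\rho/32$.*

*Proof.* For part 1, write $(Z,Z')$ in polar coordinates and integrate by parts in the uniform angle.

Part 1 gives $A(w)=\mathbb E[|Z|Z'^2;\,|Z|>|w|]$. This yields the upper bound, $A\ge0$, and $A(w)\ge A(0)-|w|$. Comparing the two expressions for $A(0)$ gives $A(0)=\frac12\mathbb E|Z|^3\ge\frac12$.

For part 3, put $x=\sqrt s|Z|$. By symmetry,
$$\mathcal D[F]=\tfrac12|w|\,\mathbb E\big[(F(|\rho|+x)-F(|\rho|-x))\,|Z|\big],\tag{5}$$
and the integrand is nonnegative. The event $\frac12\le|Z|\le4$ has probability at least $1/8$, by the Paley–Zygmund and Chebyshev inequalities and $\mathbb EZ^4\le3$. On this event the difference in (5) equals $2\min\{|\rho|,x\}$. $\square$

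### A.2 Proof of the theorem

Take $\alpha=1/2$, $\rho=r/a$ and $\nu=\gamma a^2(\rho^2+s)/16$. Then $\kappa=\gamma\sqrt sA(w)\ge0$. Lemma 2 and $\mathcal D[u^2]=2\rho^2$ give
$$\frac{2\beta r}{\sqrt s}\ge\gamma a^2\Big(\frac{K\bar\rho}{16}+4\rho^2\Big),\qquad \frac{2\kappa r^2}{s}\le C\gamma a^2\bar\rho .$$
Fix $K$ so that the first term in $\bar\rho$ dominates the second. Considering $|w|\le1/4$ and $|w|>1/4$ separately,
$$\frac{2\beta r}{\sqrt s}-\frac{2\kappa r^2}{s}+\frac{\kappa\sqrt s}{4m}\ \ge\ \gamma a^2\Big(4\rho^2+\frac{sA(w)}2\Big)\ \ge\ 2\nu .$$
We also have $|\beta|\le\gamma a(K+3)|\rho|$, $|u|\le3/a$ and $\|u\|_4^2\le C(\rho^2+s)$. Hence
$$4N\beta^2+4(m+1)\mathbb E\varphi^2+m\|\psi\|_4^2\le C\gamma(N+m^2)\nu=Cc\,\nu .$$
For small $c$, this proves (C2) and (C3). Condition (C1) follows from $|\psi|\le3\gamma/a$ and $\kappa\le C\gamma$. Finally $\mathbb E(au)^2=16\nu/\gamma$, so (C4) holds with $\Gamma=16/\gamma$. Lemma 1 completes the proof. $\square$

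## Appendix B. Proof of Theorem 2

### B.1 Key Lemma

This subsection serves both lower bounds. We may assume that $k=\lfloor m/2\rfloor$ exceeds a constant depending on $R$. For smaller $k$, one round with $y^\star=\pm e_1$ and all covariates equal to $e_1$ already forces constant regret.

**The data.** Write $x=(x',x'')\in\mathbb R^k\times\mathbb R^k$, ignoring any leftover coordinate. Let $g\in\mathbb R^k$ and $G\in\mathbb R^{k\times k}$ have independent standard Gaussian entries. Put $v=g/\sqrt k$ and $W=G/\sqrt k$. The event
$$\mathcal E=\{\tfrac12\le\|v\|\le2,\ \|W\|\le3\}$$
has probability at least $3/4$. Let $y^\star=(y',Wy')$ with $y'=v/(8\|v\|^2)$.

Let $U\in[\frac12,1]$ be a random variable whose logarithm has a $C^1$ density $\pi$ on $\mathbb R$ with finite Fisher information, such as a $\cos^2$ bump. Given $(g,G)$, covariates are independent across nodes and rounds:

- With probability $p_0$, $h=\frac U2(v,0)$.
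- Otherwise $h=\frac U6(-W^{\mathsf T}\vartheta+\vartheta_0v/\sqrt k,\ \vartheta)$, where $(\vartheta,\vartheta_0)$ is uniform on the unit sphere of $\mathbb R^{k+1}$ and independent of $U$.

Outcomes are $z=h^{\mathsf T}y^\star$. On $\mathcal E$, Assumption 1 holds. Define
$$e(x)=x''-Wx',\qquad \ell(x)=\max\{\tfrac18-v^{\mathsf T}x',\tfrac1{16}\},\qquad \sigma(x)^2=\|e(x)\|^2+\ell(x)^2/k .$$
If $v^{\mathsf T}x'\le1/16$, the absolute residual at $x$ is distributed as $U\ell(x)/2$ in the first case and $U|\vartheta_0|\sigma(x)/6$ in the second.

List the $nT$ predictors, round by round, as the queries $x_1,x_2,\dots$ of one learner. Let $F(x)$ be the mean loss of a fresh sample at $x$, given $(g,G)$. Given $(g,G)$, the data of a round are independent of its predictors. So the regret averaged over nodes is $\mathbb E\sum_tF(x_t)$. It suffices to bound this from below conditionally on $\mathcal E$.

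**An auxiliary experiment.** For every $(g,G)$, answer query $t$ by revealing a Bernoulli$(p_0)$ variable $I_t$ and $Y_t=U_t\sigma(x_t)$. If $I_t=1$, also reveal $Y'_t=U'_t\ell(x_t)$. Here $U_t,U'_t$ are fresh copies of $U$. When $p_0=1$, omit $Y_t$.

Feed the algorithm the residual $Y'_t/2$ if $I_t=1$, and $|\vartheta_0|Y_t/6$ with a fresh $\vartheta_0$ otherwise. On $\mathcal E$, this run can be coupled with the true one until the first query with $v^{\mathsf T}x'_t>1/16$.

The *transcript* consists of the revealed variables, the $\vartheta_0$'s and the algorithm's randomness, up to a stopping time $t_*\le k^3$. For a fixed transcript, the likelihood is a bounded Lipschitz function of $(g,G)$. The gradient of its logarithm is the score
$$(S_g,S_G)=\sum_{t\le t_*}\big(\varepsilon_t\nabla\log\sigma(x_t)+I_t\varepsilon'_t\nabla\log\ell(x_t)\big).\tag{6}$$
Here $\varepsilon_t=-(\pi'/\pi)(\log U_t)$ and its analogue $\varepsilon'_t$ are independent, centered, and of constant variance. The first term is absent when $p_0=1$.

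Let $f$ be a vector field depending on the transcript and on $(g,G)$, with at most linear growth and bounded derivative. Gaussian integration by parts for each fixed transcript gives
$$\mathbb E\langle f,g-S_g\rangle=\mathbb E\operatorname{div}_gf .\tag{7}$$
The same identity holds with $G$ in place of $g$, for matrix-valued $f$.

**Lemma 3.** *There is $\delta_1=\delta_1(R)>0$ with the following property. Suppose a transcript-measurable matrix $0\preceq Q\preceq I$ satisfies*
$$\mathbb E\operatorname{tr}(I-Q)\le\delta_1k,\qquad \mathbb E\,S_g^{\mathsf T}QS_g\le\delta_1k .$$
*Then, with probability at least $1/2$, $\mathcal E$ holds and $v^{\mathsf T}x'_t\le1/16$ for all $t\le t_*$.*

*Proof.* Applying (7) to $f=Qg$ gives
$$\mathbb E\,g^{\mathsf T}(I-Q)g=\mathbb E\operatorname{tr}(I-Q)-\mathbb E\,g^{\mathsf T}QS_g\le(\delta_1+\sqrt{\delta_1})k .$$
Set $x'_0=0$. Let $\bar x$ be the average of $x'_0,\dots,x'_{t_*}$ with weights proportional to $\exp(g^{\mathsf T}x'_t)$. Then $g^{\mathsf T}\bar x\ge\max_tg^{\mathsf T}x'_t-\log(k^3+1)$.

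The Jacobian of $\bar x$ in $g$ is a covariance matrix of trace at most $R^2$. So (7) with $f=Q\bar x$ gives $\mathbb E\,g^{\mathsf T}Q\bar x\le R^2+R\sqrt{\delta_1k}$. Also $g^{\mathsf T}(I-Q)\bar x\le R\sqrt{g^{\mathsf T}(I-Q)g}$. Together,
$$\mathbb E\max_{0\le t\le t_*}v^{\mathsf T}x'_t\le\frac{\log(k^3+1)+R^2}{\sqrt k}+3R\delta_1^{1/4}\le\frac1{64}$$
for small $\delta_1$ and large $k$. Markov's inequality and $\mathbb P(\mathcal E)\ge3/4$ finish the proof. $\square$

### B.2 Proof of the theorem

Take $p_0=1$, $Q=I$ and $t_*=\min\{nT,\lfloor ck^2\rfloor\}$. Since $\|\nabla_g\log\ell(x_t)\|\le16R/\sqrt k$, (6) gives $\mathbb E\|S_g\|^2\le Ct_*/k\le\delta_1k$ for small $c$. On the event of Lemma 3 the two runs agree, and $F(x_t)=\Omega(1)$ for all $t\le t_*$. This proves the first bound.

If $\mathrm G$ is undirected and $n\ge2$, one endpoint $i$ of a diameter has at least $n/2$ nodes at distance at least $D/2$. Give these nodes the covariate $e_1$ and all others the covariate $0$. Let $y^\star=\pm e_1$ with a random sign. For $\min\{T,\lceil D/2\rceil\}$ rounds, $x_i(t)$ is independent of the sign. Its regret is therefore at least $\frac n4\min\{T,D/2\}$. The larger of the two bounds proves the second claim. $\square$

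## Appendix C. Proof of Theorem 3

We check the conditions of Lemma 1 with $\alpha=1/L$. Put $\rho=r/b$, with $w$ and $\bar\rho$ as in Lemma 2. Let $\mathbf 1_0,\mathbf 1_1,\mathbf 1_2$ be the indicators of $|\rho|<3L$, $|\rho|\ge3L$ and $|\rho|\ge3L/q$. Define
$$\lambda_0=\frac{\gamma}{mL},\qquad \lambda_1=\frac{b^2}{ML^3},\qquad 
\nu_0=\lambda_0\big(s^{1/2+\alpha}+\bar\rho\,\mathbf 1_0\big)+\lambda_1\big(\mathbf 1_1+\mathbf 1_2/q\big).$$
We choose $K$ first, then $c$ small, and then $C_0$ large. Substituting the parameters gives
$$\lambda_0/q^2+\gamma b^2+q\gamma/\tau\le Cc\lambda_1,\qquad (\gamma+\eta)e^{-5L}\le c\lambda_0.\tag{8}$$
Since $Z$ is sub-Gaussian and $L$ is large,
$$\mathbb E[Z^2+Z'^4;\ \sqrt s|Z|>L/2]\le s\,e^{-5L}.\tag{9}$$
By Cauchy–Schwarz, $4N\beta^2+4(m+1)\mathbb E\varphi^2\le8M\,\mathbb E\varphi^2$. We can therefore treat the $\Lambda$ and $\chi$ parts of $\varphi$ separately, charging each $16M$ times its second moment.

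*The $\Lambda$ part.* Fix an amplitude $\epsilon$. Put $\varrho=|r|/\epsilon$, $x=\sqrt s|Z|$ and $\bar\Lambda=\mathbb E\Lambda(\varrho+x)$. On the relevant range $\Lambda\le L$, so $\mathbb E\Lambda(u)^2\le L\bar\Lambda$. For $x<\varrho$,
$$\Lambda(\varrho+x)-\Lambda(\varrho-x)\ge\min\{\Lambda(\varrho+x),2x/\varrho\}\ge\frac{2x}{\varrho L}\Lambda(\varrho+x).$$
For $x\ge\varrho$, $\Lambda(\varrho+x)$ vanishes unless $x>L/2$. Also $\mathbb E[\Lambda(\varrho+x)Z^2]\ge\bar\Lambda$, because both factors are nondecreasing in $|Z|$. Hence (5), applied at $\varrho$, and (9) give
$$\mathcal D[\Lambda]\ge\bar\Lambda/L-se^{-5L}.$$
The net contribution of this part to (C3) is
$$2\eta\epsilon^2\mathcal D[\Lambda]-16M\eta^2\epsilon^2\,\mathbb E\Lambda(u)^2\ \ge\ \eta\epsilon^2\bar\Lambda/L-2\eta se^{-5L}.$$
We have $\bar\Lambda\ge1$ when $\varrho\ge3L$. Averaging over $\epsilon$ and using (8), the contribution is at least
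$$\frac{\lambda_1}{32}(\mathbf 1_1+\mathbf 1_2/q)-Cc\nu_0.\tag{10}$$

*The curvature.* The function $|u|-\chi(u)$ has second derivative $\tau^{-1}\mathbf 1\{\tau<|u|<2\tau\}$. By Lemma 2, (9) and (8),
$$\kappa=(1-q)\gamma\sqrt sA(w)-\kappa',\qquad 0\le\kappa'\le\frac{C\gamma}{\tau}\mathbf 1_2+\gamma se^{-5L}\le Cc\nu_0 .$$
It follows that $\kappa_-\le Cc\nu_0$, and that
$$\frac{\alpha}{2m}\kappa_+s^\alpha\ge\frac{\lambda_0}{16}s^{1/2+\alpha}\,\mathbf 1\{|w|\le\tfrac14\}-Cc\nu_0,\tag{11}$$
$$\frac{2\kappa_+r^2}{s}\le C\gamma b^2\min\{\bar\rho,\sqrt s\}\le\frac{C\gamma}{m}\bar\rho\,\mathbf 1_0+Cc\nu_0.\tag{12}$$

*The $\chi$ part.* By Lemma 2, this part contributes at least $\frac{K\gamma}{32m}\bar\rho\,\mathbf 1_0$ to $2\beta r/\sqrt s$. Fix $K$ so that this exceeds the first term of (12) by at least $\lambda_0\bar\rho\,\mathbf 1_0$.

Next, $\|\chi(u)\|_4^2\le C(s+L\bar\rho\,\mathbf 1_0+\tau^2\mathbf 1_1)$ for $u=\rho+\sqrt sZ$. Both $m\gamma^2$ and $16M(K\gamma/(mb))^2$ are at most $Cc\lambda_0/L^2$. By (8), both $m\|\psi\|_4^2$ and the second-moment charge of this part are at most $Cc\nu_0$.

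*Conditions (C1)–(C3).* The positive terms obtained so far are those of (10) and (11), and $\lambda_0\bar\rho\,\mathbf 1_0$. If $|w|>1/4$ and $|\rho|<3L$, then $s^{1/2+\alpha}\le32\bar\rho$. If $|\rho|\ge3L$, then $\lambda_0s^{1/2+\alpha}\le\lambda_1$ by (8).

The positive terms therefore sum to at least $2c_1\nu_0$, for an absolute $c_1>0$ independent of $c$. With $\nu=c_1\nu_0$ and small $c$, (C2) and (C3) hold. Condition (C1) follows from $|\psi|\le2\gamma\tau$ and $|\kappa|\le C\gamma$.

*Condition (C4).* Since $\mathbb E\epsilon\le2b$ and $|\rho|\le\bar\rho+\sqrt s$,
$$\mathbb E|\epsilon u|\le|r|+2b\sqrt s\le3b\sqrt s+b\bar\rho\,\mathbf 1_0+3La\,\mathbf 1_1+2\cdot\mathbf 1_2 .$$
Moreover $\sqrt s\le e^2s^{1/2+\alpha}+e^{-L}$ and $3be^{-L}\le1/(nT)$. So (C4) holds with
$$\Gamma=C\max\Big\{\frac b{\lambda_0},\frac{La}{\lambda_1},\frac q{\lambda_1}\Big\}=\Theta(m^{5/4}ML^4).$$
Lemma 1 completes the proof. $\square$

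## Appendix D. Proof of Theorem 4

### D.1 Key Lemma

Use the construction of Appendix B.1 with $p_0=k^{-3/4}$, and put $\delta=c/\log^2k$. Let $t_*$ be the first time $t$ at which
$$t=\lfloor\delta k^3\rfloor\quad\text{or}\quad\sum_{l\le t}Y_l^2\ge\delta k^2/p_0 .$$
Define the transcript-measurable quantities
$$w_t=\frac1{k^2Y_t^2}+\frac{p_0}k,\qquad J=\sum_{t\le t_*}w_tx'_tx_t'^{\mathsf T},\qquad Q=(I+J)^{-1}.$$

**Lemma 4.** *For small $c$, this $Q$ satisfies the hypotheses of Lemma 3.*

*Proof.* Put $d=\mathbb E\operatorname{tr}(I-Q)$. Since $Y_t\ge1/(32\sqrt k)$, we have $\|J\|\le Ck^2$. The inequality $\log(1+x)\le\frac x{1+x}(1+\log(1+x))$ then gives
$$\mathbb E\log\det(I+J)\le Cd\log k .$$

*The scores.* Condition on $(g,G)$. Let $w^\circ_t\le w_t$ be obtained by replacing $Y_t$ with $\sigma(x_t)$, and put $Q^\circ_t=(I+\sum_{l\le t}w^\circ_lx'_lx_l'^{\mathsf T})^{-1}$. These matrices are predictable and nonincreasing, and $Q\preceq Q^\circ_{t_*}$. Almost everywhere,
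$$\nabla_G\log\sigma=-\frac{e\,x'^{\mathsf T}}{\sqrt k\,\sigma^2},\qquad \nabla_g\log\sigma=\frac{\ell\,\nabla_g\ell}{k\sigma^2},\qquad \nabla_g\ell\in\Big\{0,-\frac{x'}{\sqrt k}\Big\}.$$
Recall that $\|e\|\le\sigma$ and $1/16\le\ell\le\sqrt k\,\sigma$. By (6), the increments of $S_G$ and $S_g$ have the forms $b_tx_t'^{\mathsf T}$ and $b'_tx'_t$. The vector $b_t$ and the scalar $b'_t$ are conditionally centered, with second moments at most $Ckw^\circ_t$ and $Cw^\circ_t$.

Thus step $t$ increases $\operatorname{tr}(S_GQ^\circ_tS_G^{\mathsf T})$, taken at the running score, by at most $Ck\,w^\circ_tx_t'^{\mathsf T}Q^\circ_tx'_t$ in conditional mean. The same holds for $S_g$ without the factor $k$. By the matrix determinant lemma, $\sum_tw^\circ_tx_t'^{\mathsf T}Q^\circ_tx'_t\le\log\det(I+J)$. Therefore
$$\mathbb E\operatorname{tr}(S_GQS_G^{\mathsf T})\le Ckd\log k,\qquad \mathbb E\,S_g^{\mathsf T}QS_g\le Cd\log k.\tag{13}$$

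*The bound on $d$.* Apply the $G$-version of (7) to
$$f=-\sum_{t\le t_*}w_t\,e(x_t)\,x_t'^{\mathsf T}Q .$$
Its divergence is $\sqrt k\operatorname{tr}(JQ)=\sqrt k\operatorname{tr}(I-Q)$. The matrix with rows $\sqrt{w_t}\,x_t'^{\mathsf T}Q^{1/2}$ has norm at most $1$. So Cauchy–Schwarz gives
$$\sqrt k\,d\le\Big(\mathbb E\sum_{t\le t_*}w_t\|e(x_t)\|^2\Big)^{1/2}\Big(\mathbb E\|(G-S_G)Q^{1/2}\|_{\rm F}^2\Big)^{1/2},$$
where $\|\cdot\|_{\rm F}$ is the Frobenius norm.

We have $\|e(x_t)\|\le2Y_t$ and $\mathbb E\sup_{x\in\mathcal K}\sigma(x)^2\le C$. By the stopping rule, the first expectation is at most
$$4\delta k+\frac{4p_0}{k}\Big(\frac{\delta k^2}{p_0}+C\Big)\le9\delta k .$$
With (13), this gives $d\le3\sqrt\delta\,(k+\sqrt{Ckd\log k})$. Hence $d\le6\sqrt\delta\,k+C\delta k\log k$, and so $d\log k\le C\sqrt c\,k$. By (13), both hypotheses of Lemma 3 hold for small $c$. $\square$

### D.2 Proof of the theorem

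By Lemmas 3 and 4, with probability at least $1/2$, $\mathcal E$ holds and $v^{\mathsf T}x'_t\le1/16$ for all $t\le t_*$. On this event the true and auxiliary runs agree through $t_*$. Moreover $Y_t\le\sigma(x_t)\le C$, and the mean absolute loss satisfies
$$F(x_t)=\Omega\big(p_0+\sigma(x_t)/\sqrt k\big).$$

If $t_*=\lfloor\delta k^3\rfloor$, then $\sum_tF(x_t)=\Omega(p_0\delta k^3)=\Omega(\delta k^{9/4})$. Otherwise $\sum_{t\le t_*}\sigma(x_t)\ge\delta k^2/(Cp_0)$, and so $\sum_tF(x_t)=\Omega(\delta k^{3/2}/p_0)=\Omega(\delta k^{9/4})$.

Conditionally on $\mathcal E$, the regret averaged over nodes and data is therefore $\Omega(k^{9/4}/\log^2k)$. Some node and some fixed data attain at least this average. $\square$

## References

1. Y. Abbasi-Yadkori, D. Pál and C. Szepesvári. Improved algorithms for linear stochastic bandits. *NeurIPS*, 2011.
2. A. Bakhtiari, K. Jamieson, T. Lattimore and L. Ratliff. Adversarial bandit convex optimization with $d^{3/2}\sqrt n$ regret. arXiv:2611.33531, 2026.
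3. N. Cesa-Bianchi, P. Long and M. Warmuth. Worst-case quadratic loss bounds for prediction using linear functions and gradient descent. *IEEE Trans. Neural Networks*, 1996.
4. O. Dekel, R. Gilad-Bachrach, O. Shamir and L. Xiao. Optimal distributed online prediction using mini-batches. *JMLR*, 2012.
5. V. Faber and J. Mycielski. Applications of learning theorems. *Fundamenta Informaticae*, 1991.
6. A. Flaxman, A. Kalai and H. B. McMahan. Online convex optimization in the bandit setting: gradient descent without a gradient. *SODA*, 2005.
7. H. Fokkema, D. van der Hoeven, T. Lattimore and J. Mayo. Online Newton method for bandit convex optimisation. *COLT*, 2024.
8. R. Gill and B. Levit. Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. *Bernoulli*, 1995.
9. E. Hazan and K. Levy. Bandit convex optimization: towards tight bounds. *NeurIPS*, 2014.
10. T. Lattimore and A. György. A second-order method for stochastic bandit convex optimisation. *COLT*, 2023.
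11. H. Qiu, M. Zhang and Y. Wan. Decentralized online exp-concave optimization. arXiv:2610.25017, 2026.
12. N. Rajaraman and Y. Han. The price of hidden curvature: improved lower bounds for bandit convex optimization. arXiv:2607.18652, 2026.
13. O. Shamir. On the complexity of bandit and derivative-free stochastic convex optimization. *COLT*, 2013.
14. A. Suggala, Y. J. Sun, P. Netrapalli and E. Hazan. Second order methods for bandit optimization and control. arXiv:2402.08929, 2024.
15. R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.
16. M. Weinberger and E. Ordentlich. On delayed prediction of individual sequences. *IEEE Trans. Information Theory*, 2002.
17. D. Yuan, A. Proutiere and G. Shi. Distributed online linear regression. arXiv:1902.04774, 2019.
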